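# Closed-Form Confidence Regions for Density Level Sets without a Gradient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Polonik (2019) gave closed-form confidence regions for density level sets. They assumed that the gradient does not vanish at the level, and they left the rate of convergence of the coverage probability open. We remove the assumption and determine the rate. For every Hölder density we obtain a formula for the asymptotic coverage, whatever the shape of the level set. It leads to regions that need no resampling and are valid uniformly over Hölder classes. The bounds for the superlevel set are asymptotically exact for every real analytic density at every level below its maximum, and for every Hölder density outside a polynomially small set of levels. At any level below the maximum their limiting coverage lies in $[1-\alpha,\sqrt{1-\alpha}\,]$, and no asymptotically deterministic threshold gives a smaller upper limit. At regular levels the new regions have polynomially small coverage error. The error of the original region is of order $1/\log n$ in the plane and of exact order $(\log\log n)^2/\log n$ in higher dimensions.

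## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$, $d\ge2$. For a level $c>0$, the objects of interest are the superlevel set and the isosurface,
$$\mathcal L=\{x:f(x)\ge c\},\qquad \mathcal M=\{x:f(x)=c\}.$$
We call $c$ *regular* if $\mathcal M\neq\emptyset$, $f$ is $C^1$ near $\mathcal M$, and $\nabla f\ne0$ on $\mathcal M$. Levels at which clusters appear or merge are not regular, and neither are levels at which $f$ is flat. This paper is about confidence regions that do not require regularity.

Consider the kernel estimator
$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)$$
and a bias-corrected version $\hat f^{bc}=\hat f-\hat\beta$, where $\hat\beta=0$ is allowed. With $\sigma^2=c\|K\|_2^2/(nh^d)$, a threshold $u$ defines the sets
$$\hat C(u)=\{|\hat f^{bc}-c|\le\sigma u\},\quad \hat C^+(u)=\{\hat f^{bc}>c+\sigma u\},\quad \hat C^-(u)=\{\hat f^{bc}\ge c-\sigma u\}$$
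and the coverage events
$$E^{\mathcal M}(u)=\{\mathcal M\subset\hat C(u)\},\qquad E^{\mathcal L}(u)=\{\hat C^+(u)\subset\mathcal L\setminus\mathcal M,\ \ \mathcal L\subset\hat C^-(u)\}.$$
The second event follows the convention of Telschow et al. (2023). It implies both $E^{\mathcal M}(u)$ and $\hat C^+(u)\subset\mathcal L\subset\hat C^-(u)$, and at a regular level it is equivalent to the latter.

The closest earlier work is Qiao and Polonik (2019), referred to below as QP. Their Theorem 2.1 and Corollary 2.1 give an explicit threshold with coverage tending to $1-\alpha$ at a regular level of a fixed density. The proof uses a Gumbel limit for Gaussian fields on manifolds of positive reach (Qiao and Polonik, 2018), in the tradition of Bickel and Rosenblatt (1973). After their Theorem 3.1, QP ask for the rate of convergence of such large sample regions, and they expect it to be $1/\log n$.

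The bootstrap theory for density level sets in Mammen and Polonik (2013), Chen et al. (2017) and QP also assumes a non-degenerate gradient. Inverting a confidence band for $f$ needs no such assumption (Ren et al., 2022), but it is conservative for a single level. Telschow et al. (2023) dispense with the assumption when the estimator has a tight limit process, which a kernel estimator with $h\to0$ does not have. On the probabilistic side, Azaïs and Wschebor (2011) find the tail of the maximum of a smooth Gaussian field on certain fixed fractal sets.

The contributions of this paper are:

1. a formula for the asymptotic probabilities of $E^{\mathcal M}(u)$ and $E^{\mathcal L}(u)$, uniform over a Hölder class and free of geometric assumptions (Theorem 2.1);
2. closed-form regions that are uniformly valid, and exact at a wide range of irregular levels (Theorems 2.2 and 2.3);
3. a bound on how conservative these regions can be, with a matching impossibility result (Theorems 2.2(b) and 2.4);
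4. a polynomial rate for the new regions at regular levels, and the leading error term of the QP region (Theorems 3.1 and 3.2).

Section 2 treats arbitrary levels and Section 3 treats rates. Section 4 discusses the geometry behind the results, and Section 5 concludes. Proofs are in Section 6, and the main tools taken from the literature are stated in the Appendix.

## 2. Confidence regions at arbitrary levels

Throughout, $\ell=\log n$, $0<\alpha<1$ and $\lambda_\alpha=-\log(1-\alpha)$. We write $\phi$ and $\bar\Phi$ for the standard normal density and tail function, and $H_k$ for the monic Hermite polynomial of degree $k$. The closed $t$-neighborhood of a set $A$ is $A\oplus t$, and $\mathscr V_{d-1}$ is $(d-1)$-dimensional Hausdorff measure.

For $s>0$, let $\Sigma(s,L)$ be the class of densities whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of top order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

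### 2.1. Asymptotic coverage for a given threshold

**Assumptions.**

**(F)** $f\in\Sigma(s,L)$, where $s$ is known and $L$ need not be.

**(K)** $K$ is four times continuously differentiable, has compact support, and integrates to one.

**(H)** $h=n^{-a+o(1)}$ with $1/(2s+d)<a<1/d$.

**(B)** $\hat\beta$ is continuous, and for some $\delta_0>0$, uniformly over $\Sigma(s,L)$,
$$\mathbb P\big(\|\hat\beta-(\mathbb E\hat f-f)\|_\infty>n^{-\delta_0}\sigma\big)=O(n^{-\delta_0}).$$

These four assumptions are in force in all results. Upper bounds on the coverage also require that $\mathcal M$ is not too small.

**(N)** The projection of $\mathcal M$ on some coordinate axis has Lebesgue measure at least $\epsilon_0>0$.

**Remark 2.1.**

a) (B) holds with $\hat\beta=0$ if the moments of $K$ of orders $1,\dots,\lceil s\rceil-1$ vanish.

b) QP take $s=4$ and a symmetric kernel, and they build $\hat\beta$ from second derivatives estimated with another bandwidth $h'$. For $h=n^{-a}$ and $h'=n^{-a'}$, their bandwidth conditions read $0<a'<a<1/d$ and $(d+4)a+4a'>1$. These imply (H). They also imply (B), because Lemma 6.1 and a Taylor expansion bound the error of $\hat\beta$ by a multiple of $h^2\{\ell/(nh'^{\,d+4})\}^{1/2}+h^2h'^2$. For such bandwidths our setting therefore contains theirs. Their gradient condition (F2), their assumption (A) of $d$ derivatives and their moment condition are not needed.

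c) (N) holds whenever $c<\max f$, because every line through $\{f>c\}$ meets $\mathcal M$. The constant $\epsilon_0$ can be chosen uniformly when $\max f-c$ is bounded away from zero.

We also use a pilot estimator $\tilde f$. It is a kernel estimator with bandwidth $n^{-1/(2s+d)}$ whose kernel satisfies (K) and has the vanishing moments of Remark 2.1a). Its uniform error is, with high probability, at most
$$\eta=n^{-s/(2s+d)}\ell .$$
By (H), the ratio $\eta/\sigma$ tends to zero at a polynomial rate.

Let $S$ be the positive definite square root of $\int\nabla K\nabla K^T/\|K\|_2^2$, and put
$$p(v)=(2\pi)^{-d/2}\,vH_{d-2}(v)\phi(v),\qquad G(v,x)=p(v)\,e^{-v^2\|x\|^2/2}.$$
For a function $g$ and a bounded set $A$ define, with $\sup\emptyset=0$,
$$\Lambda_g(A,u)=\frac{\det S}{h^d}\int_{\mathbb R^d}\ \sup_{y\in A}\ G\Big(u+\frac{|g(y)-c|}{\sigma},\ \frac{S(x-y)}h\Big)\,dx. \tag{2.1}$$
For a tolerance $t\ge0$ let
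$$\begin{aligned}
\Lambda^{\mathcal M}_{g,t}(u)&=2\Lambda_g\big(g^{-1}[c-t,c+t],u\big),\\
\Lambda^{\mathcal L}_{g,t}(u)&=\Lambda_g\big(g^{-1}[c/2,c+t],u\big)+\Lambda_g\big(g^{-1}[c-t,\infty),u\big).
\end{aligned}$$
The cut at $c/2$ only serves to keep the set bounded. Finally, put $u_*=\sqrt{\log(1/h)}$, and let $\bullet$ stand for either $\mathcal M$ or $\mathcal L$.

**Theorem 2.1.** *As $n\to\infty$,*
$$\sup_{f\in\Sigma(s,L)}\ \sup_{u\ge u_*}\Big|\mathbb P\big(E^\bullet(u)\big)-\exp\{-\Lambda^\bullet_{f,0}(u)\}\Big|\to0 .$$

The kernels of QP have $S=\sqrt2\,s_K\mathrm{Id}$ for a constant $s_K$. Their threshold is $b(\hat{\mathscr V})$, where $\hat{\mathscr V}$ estimates the surface area of $\mathcal M$ and
$$b(\mathscr V)=A_h+\frac{y_h}{A_h},\qquad A_h=\sqrt{2(d-1)\log(1/h)},\qquad y_h=\log\frac{\sqrt2\,s_K^{d-1}A_h^{d-2}\,\mathscr V}{\pi^{d/2}\lambda_\alpha}. \tag{2.2}$$

**Corollary 2.1.** *Let $S=\sqrt2\,s_K\mathrm{Id}$. Suppose that $\mathrm{vol}(\mathcal M\oplus t)/(2t)\to\mathscr V\in(0,\infty)$ as $t\to0$, and that $\hat{\mathscr V}\to\mathscr V$ in probability. Then $\mathbb P(E^{\mathcal M}(b(\hat{\mathscr V})))\to1-\alpha$.*

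*If $f$ is real analytic and $c<\max f$, both hypotheses hold with $\mathscr V=\mathscr V_{d-1}(\mathcal M)$ and $\hat{\mathscr V}=\frac\ell2\,\mathrm{vol}\big(\tilde f^{-1}[c-\eta,c+\eta]\oplus\ell^{-1}\big)$.*

This is the main theorem of QP without the gradient condition. The same threshold can, however, give coverage tending to zero for $\mathcal L$ (see Section 4). We therefore replace it.

### 2.2. Data-driven regions

Define
$$\hat u^\bullet=\inf\{u\ge u_*:\ \Lambda^\bullet_{\tilde f,\eta}(u)\le\lambda_\alpha\},\qquad P_n^\bullet(f)=\mathbb P\big(E^\bullet(\hat u^\bullet)\big).$$
Computing $\hat u^\bullet$ amounts to solving one monotone equation. It involves no resampling and no knowledge of the dimension or area of $\mathcal M$.

We call $f$ *subanalytic near $\mathcal M$* if its graph over some compact neighborhood of $\mathcal M$ is a subanalytic set. This includes real analytic densities, such as finite normal mixtures, and continuous splines.

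**Theorem 2.2.**

*(a) $\displaystyle\liminf_{n\to\infty}\inf_{f\in\Sigma(s,L)}P_n^\bullet(f)\ge1-\alpha$.*

*(b) $P_n^{\mathcal L}(f)\le\sqrt{1-\alpha}+o(1)$, uniformly over all $f\in\Sigma(s,L)$ that satisfy (N).*

*(c) Let $f$ be fixed and satisfy (N). Then $P_n^{\mathcal L}(f)\to1-\alpha$ in each of the following cases: $f$ is subanalytic near $\mathcal M$; $c$ is regular; $\mathrm{vol}(\mathcal M)>0$.*

*(d) Let $f$ be fixed and satisfy (N). Then $P_n^{\mathcal M}(f)\to1-\alpha$ if $\mathrm{vol}(\mathcal M)>0$. The same holds if $\mathrm{dist}(y,\mathcal M)^\kappa\le C|f(y)-c|$ near $\mathcal M$ for some $\kappa>0$ with $\kappa a<s/(2s+d)$.*

Part (c) puts no limit on how flat or singular the level is, and the bandwidth need not be adapted to it. In part (d), a regular level has $\kappa=1$, and a level with only non-degenerate critical points has $\kappa=2$. Both are covered when, for example, $s=4$ and $a=1/(d+4)$.

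Without any structure beyond (F), exactness can fail only at a few levels.

**Theorem 2.3.** *Let $0<c_1<c_2<c_3$. There are $C,\delta>0$ with the following property. For every $f\in\Sigma(s,L)$ with $\max f\ge c_3$ there is a set $\mathcal E_n(f)$ of Lebesgue measure at most $Cn^{-\delta}$ such that $P_n^{\mathcal L}(f)\to1-\alpha$, uniformly in $f$ and in $c\in[c_1,c_2]\setminus\mathcal E_n(f)$.*

The next result shows that the constant $\sqrt{1-\alpha}$ is sharp. Call a data-dependent threshold $\check u$ *stable at $f$* if $\sqrt\ell\,(\check u-u_n)\to0$ in probability under $f$, for some constants $u_n$. The threshold $b(\hat{\mathscr V})$ is stable whenever $\hat{\mathscr V}$ converges to a positive constant. The proof of Theorem 2.2 shows that $\hat u^{\mathcal L}$ is stable in all cases of part (c).

**Theorem 2.4.** *Let $f_0\in\Sigma(s,L)$ have compact support and $\max f_0>c$. Suppose that its isosurface satisfies $\mathrm{vol}(\mathcal M)>0=\mathrm{vol}(\partial\mathcal M)$. Then there are densities $f_n\in\Sigma(s,L)$, converging uniformly to $f_0$, such that for every threshold $\check u$ that is stable at $f_0$,*
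$$\liminf_n\mathbb P_{f_0}\big(E^{\mathcal L}(\check u)\big)\ge1-\alpha\quad\Longrightarrow\quad\liminf_n\mathbb P_{f_n}\big(E^{\mathcal L}(\check u)\big)\ge\sqrt{1-\alpha}.$$

## 3. Rates of convergence at regular levels

In this section $f$ is fixed, $c$ is regular, and $f$ is $C^3$ near $\mathcal M$. All of this holds in the setting of QP.

**Theorem 3.1.** *If $a<1/(d+2)$, there is $\delta>0$ such that*
$$P_n^\bullet(f)=1-\alpha+O(n^{-\delta}).$$

The condition on $a$ is the one that QP impose in their Corollary 2.1. The next theorem answers their question about the rate of the original region.

**Theorem 3.2.** *Let $S=\sqrt2\,s_K\mathrm{Id}$ and $\mathscr V=\mathscr V_{d-1}(\mathcal M)$, and let $y_h$ be as in (2.2). If $\mathbb P(|\hat{\mathscr V}-\mathscr V|>\ell^{-2})=o(1/\ell)$, then*
$$\mathbb P\big(E^{\mathcal M}(b(\hat{\mathscr V}))\big)=1-\alpha+(1-\alpha)\lambda_\alpha\frac{(y_h-d+2)^2-(d-2)}{4(d-1)\log(1/h)}+o\Big(\frac1{\log n}\Big).$$

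**Remark 3.1.**

a) For $d=2$ the number $y_h$ does not depend on $n$, and the error has exact order $1/\log n$ unless $y_h=0$. For $d\ge3$ we have $y_h\sim(d/2-1)\log\log n$. The error then has exact order $(\log\log n)^2/\log n$, which is slower than QP expected, even when the surface area is known. The leading term is positive, in line with the overcoverage in their simulations. A similar effect of the norming constants is known for maxima of independent normal variables (Hall, 1979).

b) The idea of gaining polynomial accuracy by using an $n$-dependent law in place of the Gumbel limit goes back to Konakov and Piterbarg (1984); see also Konakov et al. (2020). Beliaev and Hegde (2026) give quantitative Poisson approximations for high local maxima of stationary fields.

## 4. Performance of the confidence regions and geometry

**1.** Formula (2.1) can be read as an expected number of peaks. A peak of the standardized noise with height $v$ at $x$ is close to the paraboloid $v(1-\|S(x-y)\|^2/(2h^2))$. It causes an error if it exceeds $u+|f(y)-c|/\sigma$ at a point $y$ on the wrong side of the level. For $A=\mathcal M$, the integral is a multiple of the Wills functional of a dilate of $\mathcal M$; see Vitale (1996), and Mourtada (2023) for non-convex sets. It measures area when $\mathcal M$ is a hypersurface and volume when $\mathcal M$ is a plateau.

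**2.** At a flat crossing, $\mathcal M$ and $\mathcal L$ need different thresholds. Suppose that $\mathcal M$ is the sphere of radius $r_0$, and that $f(x)-c$ is a positive multiple of $(r_0^2-\|x\|^2)^3$ near it. Let $a>1/(d+6)$, as for the usual bandwidth $n^{-1/(d+4)}$. The shell $\{|f-c|\le\sigma/\sqrt\ell\}$ is then thicker than $h$ by a power of $n$. By (6.6) below, $\Lambda^{\mathcal L}_{f,0}/\Lambda^{\mathcal M}_{f,0}\to\infty$ at the QP threshold. Their region for $\mathcal M$ thus has coverage tending to $1-\alpha$, while the coverage of their bounds for $\mathcal L$ tends to **zero**. The threshold $\hat u^{\mathcal L}$ gives $1-\alpha$.

**3.** The square root in Theorem 2.2(b) comes from plateaus. On a plateau at height exactly $c$, peaks of both signs cause errors. If the plateau is lowered by an undetectable amount, only positive peaks do, and the expected number of errors is halved. The tolerance $\eta$ makes $\hat u^{\mathcal L}$ count both signs wherever the pilot cannot determine the sign of $f-c$. The main work in Theorem 2.2(c) is to show that the peaks counted unnecessarily are a negligible fraction.

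## 5. Conclusion

Closed-form confidence regions for density level sets do not need a gradient condition, and at regular levels they need not converge at a logarithmic rate. Several limitations remain. The bandwidth must be polynomial in $n$, and the bias must be negligible, as in QP. We have no rate at irregular levels. The exponent in Theorem 3.1 depends on the kernel and has not been optimized, and we do not claim that it matches the rates of bootstrap regions at regular levels. Finite sample performance has not been studied.

## 6. Proofs

The letter $C$ denotes a positive constant and $\varepsilon_n$ a sequence of the form $Cn^{-\delta}$ with $\delta>0$. Both may change from line to line, and $n$ is taken large. Unless $f$ is said to be fixed, all bounds are uniform over $f\in\Sigma(s,L)$ and over $c$ in compact subsets of $(0,\infty)$. By uniform continuity and $\int f=1$, the set $\{f\ge c/4\}$ is covered by $Ch^{-d}$ balls of radius $h$. Put
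$$Z=(\hat f-\mathbb E\hat f)/\sigma,\qquad Z^{bc}=(\hat f^{bc}-f)/\sigma,\qquad\mathcal M_t=\{|f-c|\le t\}.$$

With $W$ a white noise on $\mathbb R^d$, let
$$U(t)=\|K\|_2^{-1}\int K(w-S^{-1}t)\,dW(w).$$
This is a stationary Gaussian field with $C^3$ paths. Its covariance $r$ vanishes outside a ball of some radius $R$, and $r(t)=1-\|t\|^2/2+O(\|t\|^4)$. The Cauchy–Schwarz inequality gives $|r(t)|<1$ for $t\ne0$. Hence
$$1-r(t)\ge\min(1,\|t\|^2)/C,\qquad1+r(t)\ge1/C. \tag{6.1}$$

### 6.1. Reduction to a Gaussian field

**Lemma 6.1.** *Let $K_1$ be Lipschitz with compact support, and let $h_1\le1$ satisfy $nh_1^d\ge\ell$. With probability $1-O(1/n)$,*
$$\sup_{x\in\mathbb R^d}\ (nh_1^d)^{-1/2}\Big|\sum_{i=1}^n\Big\{K_1\Big(\frac{X_i-x}{h_1}\Big)-\mathbb EK_1\Big(\frac{X_i-x}{h_1}\Big)\Big\}\Big|\le C\sqrt\ell .$$

*Proof.* Partition $\mathbb R^d$ into cubes $Q$ of side $h_1$. Let $P_Q$ be the probability of the set $Q+h_1\,\mathrm{supp}K_1$, so that $\sum P_Q\le C$. At most $Cn^3$ cubes have $P_Q\ge n^{-3}$. On these, apply Bernstein's inequality on a net of mesh $h_1/n$, and use that the process has Lipschitz constant at most $Cn/h_1$.

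For the remaining cubes, the probability that one of the enlarged sets contains two observations is at most $n^2\sum P_Q^2\le C/n$. Outside this event the process is bounded by $C$ on these cubes. ∎

By this lemma, (B) and the usual bias bound, with probability $1-\varepsilon_n$,
$$\|Z\|_\infty+h\|\nabla Z\|_\infty\le C\sqrt\ell,\qquad\|Z^{bc}-Z\|_\infty\le\varepsilon_n,\qquad\|\tilde f-f\|_\infty\le\eta. \tag{6.2}$$

**Lemma 6.2.** *For arbitrary functions $v^\pm:\mathcal M_{\sigma\ell}\to(0,\infty]$, put*
$$\Pi(\delta)=\mathbb P\big(-v^-(y)-\delta\le U(Sy/h)\le v^+(y)+\delta\ \text{ for all }y\in\mathcal M_{\sigma\ell}\big).$$
*Then, uniformly in $v^\pm$,*
$$\Pi(-\varepsilon_n)-\varepsilon_n\le\mathbb P\big(-v^-\le Z^{bc}\le v^+\text{ on }\mathcal M_{\sigma\ell}\big)\le\Pi(\varepsilon_n)+\varepsilon_n.$$

*Proof.* Split $\mathcal M_{\sigma\ell}$ into at most $n^C$ pieces of diameter at most $h/n$, and choose a point $y_j$ in each. By (6.2), and by (A1) applied to $\nabla U$, both $Z^{bc}$ and $U(S\,\cdot/h)$ vary by at most $\varepsilon_n$ on every piece, with probability $1-\varepsilon_n$. Replace $v^\pm$ by their infima on the pieces. It then suffices to compare the vectors $(Z(y_j))$ and $(U(Sy_j/h))$ on rectangles.

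The first vector is $n^{-1/2}$ times a sum of i.i.d. centered vectors. Their coordinates are bounded by $Ch^{-d/2}$ and have variance $1+o(1)$. By (A2) and (H), its rectangle probabilities are within $\varepsilon_n$ of those of the Gaussian vector with the same covariance, namely
$$\Gamma_j=\|K\|_2^{-1}\int\{K(w-y_j/h)-h^d\mathbb E\hat f(y_j)\}\sqrt{f(hw)/c}\ dW(w).$$
Within distance $Ch$ of $y_j$ we have $|f-c|\le\varepsilon_n$, so $\mathrm{Var}(\Gamma_j-U(Sy_j/h))\le\varepsilon_n$. A union bound gives $\max_j|\Gamma_j-U(Sy_j/h)|\le\varepsilon_n$ with probability $1-\varepsilon_n$. ∎

Take $v^\pm\equiv2\sqrt\ell$ and apply (A1) on $Ch^{-d}\le Cn$ balls. This shows that $|Z^{bc}|\le2\sqrt\ell$ on $\mathcal M_{\sigma\ell}$ with probability $1-\varepsilon_n$. Together with (6.2), it follows that with probability $1-\varepsilon_n$,
$$\hat f^{bc}-c\ \text{ and }\ f-c\ \text{ have the same sign outside }\mathcal M_{2\sigma\sqrt\ell}. \tag{6.3}$$

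### 6.2. Crossing an arbitrary high boundary

Fix $C_0>1$ and let $u\to\infty$. Call $v:\mathbb R^d\to[u,C_0u]\cup\{\infty\}$ *admissible* if it is finite only on a bounded set. No continuity is assumed. With $G(\infty,\cdot)=0$, put
$$\Lambda[v]=\int\sup_tG(v(t),x-t)\,dx .$$
A *cell* is a half-open cube of the grid with mesh $1/u$. Let $v_Q$ be the infimum of $v$ on the cell $Q$, and let $\Theta[v]=\sum_Q\bar\Phi(v_Q)$.

Since $p(v)\sim(2\pi)^{-d/2}v^d\bar\Phi(v)$, we have
$$\Theta[v]/C\le\Lambda[v]\le\int\sup_t\,p(v(t))\,e^{-u^2\|x-t\|^2/4}\,dx\le C\,\Theta[v]. \tag{6.4}$$
For the first inequality, take $t$ in the cell of $x$. For the last, bound the supremum by a sum over cells.

Next, $-\partial_v\log G(v,x)=v(1+\|x\|^2)+O(1/v)$. Together with (6.4), this gives, for $0\le\delta\le1$,
$$(1-Cu\delta)\Lambda[v]\le\Lambda[v+\delta]\le e^{-u\delta/2}\Lambda[v]. \tag{6.5}$$
The second inequality only requires $v\ge u$.

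**Proposition 6.1.** *Uniformly over admissible $v^+$ and $v^-$, as $u\to\infty$,*
$$\mathbb P(-v^-\le U\le v^+\text{ on }\mathbb R^d)=\exp\{-\Lambda[v^+]-\Lambda[v^-]\}+o(1).$$

The proof follows Pickands' double sum method (see Piterbarg, 1996). An averaging argument takes the place of regularity of the index set.

*Proof.* Let $D=\lceil\log u\rceil$ and $T=D^2$.

*Step 1: one block.* We claim that if $v$ is finite only within a cube of side $T/u$, then, uniformly,
$$\mathbb P(U(t)>v(t)\text{ for some }t)=(1+o(1))\Lambda[v].$$
By stationarity, let the cube contain the origin, and put $w=\inf v$. Both sides are at least $\bar\Phi(w)/C$. By (A1) and (6.4), the points with $v>w+1$ contribute $o(\bar\Phi(w))$ to each side. We may therefore assume that $v\le w+1$ wherever $v$ is finite. Below, $t$ ranges over these points.

Write $U(t)=r(t)U(0)+V(t)$. The field $V$ is independent of $U(0)$, $V(0)=0$, and $\xi=\nabla V(0)$ is standard normal. Let $Y$ be one plus the $C^2$ norm of $V$ on the unit ball. By (A1), $Y$ has a sub-Gaussian tail. Conditioning on $V$ shows that the probability equals
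$$\mathbb E\sup_t\bar\Phi\Big(v(t)-\frac{\chi(t)}w\Big),\qquad\chi(t)=\frac{w\{V(t)-v(t)(1-r(t))\}}{r(t)}.$$
Let $\chi_0(t)=w\langle\xi,t\rangle-w^2\|t\|^2/2$. Taylor's formula gives $|\chi-\chi_0|\le CT^2Y/u$ and $|\chi|+|\chi_0|\le CT^2Y$. On the event $\{Y\le\sqrt u\}$ it follows that, uniformly,
$$\bar\Phi(v(t)-\chi(t)/w)=(1+o(1))\,\bar\Phi(v(t))\,e^{\chi_0(t)}.$$
Both $\bar\Phi(v-\chi/w)$ and $\bar\Phi(v)e^{\chi_0}$ are always at most $\bar\Phi(w)e^{CT^2Y}$, because $\phi/\bar\Phi\le2w$ on $(-\infty,w]$. Moreover $\mathbb E[e^{CT^2Y};Y>\sqrt u]\to0$. The probability is thus asymptotic to
$$\mathbb E\sup_t\bar\Phi(v(t))e^{\chi_0(t)}=(2\pi)^{-d/2}w^d\int\sup_t\bar\Phi(v(t))\,e^{-w^2\|x-t\|^2/2}dx .$$
Here we substituted $\xi=wx$ and completed the square, as in Vitale (1996). For $\|x\|\le2\sqrt d\,T/u$, the integrand with its constant agrees with that of $\Lambda[v]$ up to a factor $1+o(1)$. The other $x$ contribute $o(\bar\Phi(w))$ to both integrals. This proves the claim.

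*Step 2: removing corridors.* Put $\Lambda=\Lambda[v^+]+\Lambda[v^-]$, and index the cells by $z\in\mathbb Z^d$. Given $z_0\in\{0,\dots,T-1\}^d$, discard a cell if some coordinate of $z-z_0$ lies in $\{0,\dots,D-1\}$ modulo $T$. Each cell is discarded for at most a fraction $d/D$ of the choices of $z_0$. For some $z_0$, therefore, the discarded cells carry at most this fraction of $\Theta[v^+]+\Theta[v^-]$. By Step 1 and (6.4), a crossing in one of them has probability at most $C\Lambda/D$.

The remaining cells form blocks of side less than $T/u$, at mutual distance at least $D/u$. Let $v_j^\pm$ equal $v^\pm$ on block $j$ and $\infty$ elsewhere. Then
$$\sum_j\big(\Lambda[v_j^+]+\Lambda[v_j^-]\big)=(1+o(1))\Lambda.$$
The lower bound follows from subadditivity and (6.4). For the upper bound, note that the open $D/(2u)$-neighborhoods of the blocks are disjoint. By (6.4), at most a fraction $Ce^{-D^2/16}$ of the integral $\Lambda[v_j^\pm]$ lies outside the $j$th neighborhood.

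*Step 3: Poisson approximation.* For a sign $e$, let $I_{j,e}$ indicate that $eU>v_j^e$ somewhere. By Steps 1 and 2, $\sum\mathbb EI_{j,e}=(1+o(1))\Lambda$. We apply (A3), calling two indices neighbors if their blocks are within distance $R$. The neighbors of an index contain at most $Cu^d$ cells, so $b_1\le Cu^d\bar\Phi(u)\Lambda$.

To bound $b_2$, consider cells $Q,Q'$ with signs $e,e'$ that belong to distinct neighboring indices. Either $e\ne e'$, or the cells are at distance at least $D/u$. If there is a crossing in both, the field $(eU(t)+e'U(t'))/2$ on $Q\times Q'$ exceeds $w=\min(v^e_Q,v^{e'}_{Q'})$. By (6.1), this field has variance at most $1-D^2/(Cu^2)$, and its expected supremum is at most $C/u$. By (A1), the probability is at most $Cu\,e^{-D^2/C}\bar\Phi(w)$. Summing over pairs gives
$$b_2\le Cu^{d+1}e^{-D^2/C}\Lambda=o(\Lambda).$$

Hence all indicators vanish with probability $e^{-\Lambda}+o(1)$. The probability in the proposition is smaller than this by at most $C\Lambda/D$. That proves the result if $\Lambda\le\sqrt D$. If $\Lambda>\sqrt D$, both sides are $o(1)$. ∎

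### 6.3. Proofs of Theorem 2.1 and Corollary 2.1

We first translate the above bounds to (2.1), using the change of variables $t=Sy/h$. Let $u_*-1\le u\le2\sqrt\ell$, so that $u\asymp\sqrt\ell$. Put
$$\rho=h/\sqrt\ell,\qquad\tau=\sigma/\sqrt\ell,$$
and let $N(A)$ be the least number of balls of radius $\rho$ that cover $A$. The quantity $\Lambda_f(A,u)$ is continuous and decreasing in $u$, and increasing and subadditive in $A$. By (6.4),
$$\Lambda_f(A,u)\le C\bar\Phi(u)N(A)\ \text{ for all }A,\qquad\Lambda_f(A,u)\ge\bar\Phi(u)N(A)/C\ \text{ for }A\subset\mathcal M_\tau. \tag{6.6}$$

Let $A\subset\{f\ge c/4\}$. The points of $A$ outside $\mathcal M_{2\sigma\sqrt\ell}$ contribute at most $Ch^{-d}p(2\sqrt\ell)\le C/n$ to $\Lambda_f(A,u)$. On the rest of $A$, the function $u+|f-c|/\sigma$ is admissible. So (6.5) gives, for $0\le\delta\le1$,
$$(1-C\delta\sqrt\ell)\Lambda_f(A,u)-C/n\le\Lambda_f(A,u+\delta)\le e^{-u\delta/2}\Lambda_f(A,u). \tag{6.7}$$

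Finally, let $\mathcal M\subset A\subset A'$ and $0<\epsilon\le1$. Then
$$\Lambda_f(A',u)-\Lambda_f(A,u)\le C\bar\Phi(u)\Big[\epsilon N(\mathcal M)+N\big(\{y\in A'\setminus A:\mathrm{dist}(y,\mathcal M)\ge\epsilon\rho\}\big)\Big]. \tag{6.8}$$
Indeed, the distant points are handled by (6.6). Replace each other point of $A'\setminus A$ by a nearest point of $\mathcal M$, and use that
$$G(v,x')\le G(u,x)+C\epsilon\,p(u)e^{-u^2\|x\|^2/4}\qquad\text{for }v\ge u,\ \|x-x'\|\le C\epsilon/u.$$
By (6.4), the last term contributes at most $C\epsilon\bar\Phi(u)N(\mathcal M)$.

**Proof of Theorem 2.1.** Let $u\le2\sqrt\ell$. By (6.3), the event $E^{\mathcal L}(u)$ agrees, up to probability $\varepsilon_n$, with $\{-v^-\le Z^{bc}\le v^+\}$, where
$$v^\pm=u+|f-c|/\sigma\ \text{ on }\{0\le\pm(c-f)\le2\sigma\sqrt\ell\},\qquad v^\pm=\infty\ \text{ elsewhere}.$$
The event $E^{\mathcal M}(u)$ has the same form, with $v^\pm=u$ on $\mathcal M$ and $v^\pm=\infty$ elsewhere. Now apply Lemma 6.2, Proposition 6.1 and (6.5), and recall that the omitted points contribute at most $C/n$.

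At $u=2\sqrt\ell$ we have $\Lambda^\bullet_{f,0}(u)\le C/n$. Larger values of $u$ follow by monotonicity. ∎

**Proof of Corollary 2.1.** As $\zeta\to\infty$, dominated convergence gives
$$\int e^{-\zeta^2\mathrm{dist}(x,\mathcal M)^2/2}dx=\int_0^\infty\mathrm{vol}(\mathcal M\oplus t/\zeta)\,te^{-t^2/2}dt\sim\sqrt{2\pi}\,\mathscr V/\zeta .$$
Take $\zeta=\sqrt2s_Ku/h$. Then $\Lambda^{\mathcal M}_{f,0}(u)\sim\Lambda_*(u)$, where, with $\mathscr V_S=(\sqrt2s_K)^{d-1}\mathscr V$,
$$\Lambda_*(u)=2(2\pi)^{-(d-1)/2}h^{1-d}\,\mathscr V_S\,H_{d-2}(u)\phi(u). \tag{6.9}$$
Insert $b=b(\mathscr V)$ and use $H_k(b)=b^k-\binom k2b^{k-2}+\cdots$. This gives
$$\Lambda_*(b)=\lambda_\alpha\frac{H_{d-2}(b)}{A_h^{d-2}}e^{-y_h^2/(2A_h^2)}=\lambda_\alpha\Big\{1-\frac{(y_h-d+2)^2-(d-2)}{2A_h^2}+O\Big(\frac{1+y_h^4}{A_h^4}\Big)\Big\}. \tag{6.10}$$
Since $b(\hat{\mathscr V})-b=o_P(\ell^{-1/2})$, the first assertion follows from Theorem 2.1 and (6.7).

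Let $f$ be analytic and $c<\max f$. Then $\mathcal M$ is a compact analytic set of dimension $d-1$, and its projection on a hyperplane has positive measure. By (A5), $\mathrm{vol}(\mathcal M\oplus t)/(2t)\to\mathscr V_{d-1}(\mathcal M)\in(0,\infty)$. By (6.2) and the Łojasiewicz inequality,
$$\mathcal M\subset\tilde f^{-1}[c-\eta,c+\eta]\subset\mathcal M\oplus\varepsilon_n$$
with probability tending to one. As $\varepsilon_n=o(1/\ell)$, the estimator $\hat{\mathscr V}$ is consistent. ∎

### 6.4. Proof of Theorem 2.2

Write $\Lambda_t=\Lambda^\bullet_{f,t}$ and $q_t=\inf\{u\ge u_*:\Lambda_t(u)\le\lambda_\alpha\}$. Then $q_0\le q_{2\eta}\le2\sqrt\ell$. If $\|\tilde f-f\|_\infty\le\eta$, then
$$\Lambda_0(u+\eta/\sigma)-C/n\le\Lambda^\bullet_{\tilde f,\eta}(u)\le\Lambda_{2\eta}(u-\eta/\sigma)+C/n,$$
where $C/n$ accounts for the cut at $c/2$. The second inequality in (6.7) now shows that, with probability $1-\varepsilon_n$,
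$$q_0-\varepsilon_n\le\hat u^\bullet\le q_{2\eta}+\varepsilon_n. \tag{6.11}$$
The events $E^\bullet(u)$ increase with $u$. So Theorem 2.1 and (6.7) give
$$e^{-\Lambda_0(q_0)}-o(1)\le P_n^\bullet(f)\le e^{-\Lambda_0(q_{2\eta})}+o(1). \tag{6.12}$$
Since $\Lambda_0(q_0)\le\lambda_\alpha$, part (a) follows.

Assume (N). Then $N(\mathcal M)\ge\epsilon_0/(2\rho)$, and (6.6) gives $\Lambda_0(u_*)\ge h^{-1/2}/C\to\infty$. Hence $\Lambda_0(q_0)=\Lambda_{2\eta}(q_{2\eta})=\lambda_\alpha$.

Each of the two sets defining $\Lambda^{\mathcal L}_{f,2\eta}$ lies in $\{f\ge c/2\}$, which is the union of the two sets defining $\Lambda^{\mathcal L}_{f,0}$. Thus $\Lambda^{\mathcal L}_{f,2\eta}\le2\Lambda^{\mathcal L}_{f,0}$, and (6.12) gives part (b).

For parts (c) and (d), let
$$B_\epsilon=\{y\in\mathcal M_{2\eta}:\mathrm{dist}(y,\mathcal M)\ge\epsilon\rho\},\qquad N^{\mathcal L}=N(\mathcal M_\tau),\qquad N^{\mathcal M}=N(\mathcal M).$$
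By (6.6) and (6.8),
$$1\le\Lambda_{2\eta}(u)/\Lambda_0(u)\le1+C\epsilon+CN(B_\epsilon)/N^\bullet.$$
In view of (6.12), it suffices to show that
$$N(B_\epsilon)=o(N^\bullet)\quad\text{for every }\epsilon\in(0,1]. \tag{6.13}$$
By (6.7), this also yields $q_{2\eta}-q_0=o(\ell^{-1/2})$, so that $\hat u^\bullet$ is stable. From now on $f$ is fixed, and the compact sets $\mathcal M_t$ decrease to $\mathcal M$ as $t\to0$.

*The distance condition in (d).* Here $\eta^{1/\kappa}=o(\rho)$, so $B_\epsilon$ is eventually empty.

*Positive volume.* The set $B_\epsilon\oplus(\epsilon\rho/2)$ is disjoint from $\mathcal M$ and lies in a shrinking neighborhood of it. Its volume therefore tends to zero. So $N(B_\epsilon)=o(\rho^{-d})$, while $N^\bullet\ge\rho^{-d}/C$.

*Regular level.* Here $N(\mathcal M_t)\asymp\rho^{1-d}(1+t/\rho)$ for small $t$. If $B_\epsilon\ne\emptyset$, then $\eta\ge\epsilon\rho/C$. In that case $N(B_\epsilon)=O(\eta\rho^{-d})=o(\tau\rho^{-d})=o(N^{\mathcal L})$.

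The remaining case is the following lemma.

**Lemma 6.3.** *If $f$ is subanalytic near $\mathcal M$ and (N) holds, then $N(B_\epsilon)=o(N(\mathcal M_\tau))$.*

*Proof.* For $J\subset\{1,\dots,d\}$, let $\pi_J$ be the projection on the coordinates in $J$, and let $|\cdot|$ be Lebesgue measure on $\mathbb R^J$. For $J=\emptyset$ this is counting measure on a point. Clearly $N(A)\ge\rho^{-\#J}|\pi_JA|/C$ for every compact $A$. We first prove the converse bound
$$N(B_\epsilon)\le C\sum_J\rho^{-\#J}|\pi_JB_\epsilon|, \tag{6.14}$$
which is a version of Vitushkin's entropy bound (see Yomdin and Comte, 2004).

The compact sets $B_\epsilon\cap\pi_J^{-1}(z)$ belong to one subanalytic family with parameters $(\eta,\epsilon\rho,z)$. By (A5), each has at most $C$ connected components. Take a uniformly shifted grid of closed cubes of side $\rho$. If a cube meets $B_\epsilon$, choose a face $F$ of least dimension that meets $B_\epsilon$. The relative boundary of $F$ then misses $B_\epsilon$. Hence the relative interior of $F$ contains a whole component of the intersection of $B_\epsilon$ with the affine hull of $F$. This hull is $\pi_J^{-1}(z)$ for some $J$ and some grid point $z\in\pi_JB_\epsilon$. Each face belongs to at most $2^d$ cubes, and the expected number of grid points in $\pi_JB_\epsilon$ is $\rho^{-\#J}|\pi_JB_\epsilon|$. This proves (6.14).

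Let $k$ be the largest value of $\#J$ with $|\pi_J\mathcal M|>0$. By (N), $k\ge1$. The case $k=d$ was treated above, so let $k<d$. We have $N(\mathcal M_\tau)\ge\rho^{-k}/C$, and we show that every term in (6.14) is $o(N(\mathcal M_\tau))$.

*Terms with $\#J<k$.* These are $O(\rho^{1-k})$.

*Terms with $\#J>k$.* The function $m(t)=|\pi_J\mathcal M_t|$ is positive and tends to $|\pi_J\mathcal M|=0$. By (A5), $m(t)=t^{\gamma+o(1)}$ for some $\gamma>0$. Both $\eta$ and $\tau$ are powers of $n$ up to factors $n^{o(1)}$, and $\eta/\tau\le\varepsilon_n$. Hence
$$\rho^{-\#J}|\pi_JB_\epsilon|\le\rho^{-\#J}m(2\eta)=o\big(\rho^{-\#J}m(\tau)\big)=o(N(\mathcal M_\tau)).$$

*Terms with $\#J=k$.* Take a minimal cover of $\mathcal M_\tau$ by balls of radius $\rho$. Let $\nu_n(z)$ be the number of these balls that meet the fiber $\pi_J^{-1}(z)$. Then
$$\int\nu_n(z)\,dz\le C\rho^kN(\mathcal M_\tau). \tag{6.15}$$
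Fix $z\in\pi_J\mathcal M$, write $A^z=A\cap\pi_J^{-1}(z)$, and let
$$\omega_z(t)=\max\{\mathrm{dist}(y,\mathcal M^z):y\in\mathcal M_t^z\}.$$
This function is subanalytic, positive for $t>0$, and tends to zero with $t$. By (A5) it is asymptotic to a multiple of a positive power of $t$. Therefore $\omega_z(\tau)/\omega_z(2\eta)\to\infty$.

For small $t$, every component of $\mathcal M_t^z$ meets $\mathcal M^z$. Indeed, a component that does not would contain a local minimizer of $|f-c|$ on the fiber, with value in $(0,t]$. The set of small local minimum values is countable and subanalytic, hence finite, so this is impossible for small $t$.

It follows that $\mathcal M_\tau^z$ eventually contains a connected set of diameter at least $\omega_z(\tau)$, and so $\nu_n(z)\ge\omega_z(\tau)/(2\rho)$. If $z\in\pi_JB_\epsilon$, then $\omega_z(2\eta)\ge\epsilon\rho$, and thus
$$\nu_n(z)\ge\epsilon\,\omega_z(\tau)/(2\omega_z(2\eta)).$$
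Consequently, for each fixed $M$, the point $z$ eventually lies outside $\pi_JB_\epsilon\cap\{\nu_n<M\}$. The same holds for $z\notin\pi_J\mathcal M$, since such a point eventually leaves $\pi_J\mathcal M_{2\eta}$. By dominated convergence and (6.15),
$$\rho^{-k}|\pi_JB_\epsilon|\le o(\rho^{-k})+CN(\mathcal M_\tau)/M .$$
Letting $M\to\infty$ proves the lemma, and with it Theorem 2.2. ∎

### 6.5. Proof of Theorem 2.3

Assumption (N) holds uniformly, so it suffices to verify (6.13) uniformly. Let $\tau_1$ be the value of $\tau$ at the level $c_1$. Consider the closed grid cubes $Q$ of side $\rho/\ell$ that meet $\{f\ge c_1/2\}$. Let $\mu$ be the measure on $\mathbb R$ with a unit mass at both endpoints of every interval $f(Q)$.

Once $\sqrt d/\ell<\epsilon$, a cube that meets $B_\epsilon$ misses $\mathcal M$. An endpoint of $f(Q)$ is then within $2\eta$ of $c$. On the other hand, a cube with an endpoint within $\tau_1$ of $c$ meets $\mathcal M_\tau$. Hence, with $0/0=0$,
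$$\frac{N(B_\epsilon)}{N(\mathcal M_\tau)}\le C\ell^d\,\theta(c),\qquad\theta(c)=\frac{\mu[c-2\eta,c+2\eta]}{\mu[c-\tau_1,c+\tau_1]}.$$

Let $I$ be an interval of length $\tau_1/2$. For $c\in I$, the denominator of $\theta(c)$ is at least $\mu(I\oplus2\eta)$. The integral of the numerator over $I$ is at most $4\eta\,\mu(I\oplus2\eta)$. Summing over such intervals gives
$$\int_{c_1}^{c_2}\theta(c)\,dc\le C\eta/\tau_1 .$$
By Markov's inequality, $\mathcal E_n(f)=\{c\in[c_1,c_2]:\theta(c)>\sqrt{\eta/\tau_1}\}$ has measure at most $\varepsilon_n$. Outside this set, $N(B_\epsilon)/N(\mathcal M_\tau)\le\varepsilon_n$. ∎

### 6.6. Proof of Theorem 2.4

Let $f_n=(1-n^{-2})f_0+n^{-2}f_0(\cdot-x_0)$, with $x_0$ chosen so that the two supports are disjoint. Then $f_n\in\Sigma(s,L)$. The laws of the sample under $f_0$ and $f_n$ are within $1/n$ in total variation, so $\sqrt\ell(\check u-u_n)\to0$ in probability under both. In what follows, $\mathcal M$ and $\mathcal M_t$ refer to $f_0$.

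Validity at $f_0$ forces $u_n\ge u_*+1$ eventually, because $\Lambda^{\mathcal L}_{f_0,0}(u_*+2)\to\infty$. Along a subsequence with $u_n>2\sqrt\ell$, the coverage under $f_n$ tends to one. So assume $u_n\le2\sqrt\ell$. By Theorem 2.1 and (6.7), the coverage under $g\in\{f_0,f_n\}$ is $\exp\{-\Lambda^{\mathcal L}_{g,0}(u_n)\}+o(1)$.

Put $m_n=h^{-d}\det S\;p(u_n)\,\mathrm{vol}(\mathcal M)$. Taking $y=x\in\mathcal M$ in (2.1) gives $\Lambda^{\mathcal L}_{f_0,0}(u_n)\ge2m_n$. Hence $\limsup m_n\le\lambda_\alpha/2$.

For $f_n$, only points of $\mathcal M_t$ with $t=3\sigma\sqrt\ell$ matter, up to an error $C/n$. Those with $f_n\ge c$ lie in $\mathcal M_t\setminus\mathrm{int}\,\mathcal M$. As $t\to0$, these two compact sets decrease to $\mathcal M$ and to the null set $\partial\mathcal M$. Using $G(v,\cdot)\le G(u_n,\cdot)$ for $v\ge u_n$ and dominated convergence, we get
$$\Lambda^{\mathcal L}_{f_n,0}(u_n)\le(1+o(1))m_n+o(1)\le\lambda_\alpha/2+o(1).\qquad∎$$

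### 6.7. Proofs for Section 3

Here constants may depend on $f$. Let $\Lambda_*$ be given by (6.9) with $\mathscr V_S=\mathscr V_{d-1}(S\mathcal M)$.

**Lemma 6.4.** *Under the assumptions of Section 3,*
$$\mathbb P(E^{\mathcal M}(u))=e^{-\Lambda_*(u)}+O(\varepsilon_n),$$
*uniformly over those $u\in[u_*,2\sqrt\ell]$ for which $\Lambda_*(u)$ is below a fixed bound.*

*Proof.* By Lemma 6.2, it suffices to prove the formula for $\mathbb P(\sup_{M_h}|U|\le u)$, where $M_h=S\mathcal M/h$. This is a compact $C^3$ hypersurface without boundary. It meets at most $Ch^{1-d}$ unit cubes, and its second fundamental form is $O(h)$. Its unit normal $\mathbf n$ satisfies
$$|\langle\mathbf n(t),t'-t\rangle|\le Ch\|t'-t\|^2\qquad(t,t'\in M_h). \tag{6.16}$$
Note also that $h^{1-d}e^{-u^2/2}\le C$ and $e^{-u^2/C}\le\varepsilon_n$.

Choose $\delta_1\in(0,1)$ such that $\nabla^2r\preceq-\mathrm{Id}/2$ on the ball of radius $\delta_1$. Then choose $\epsilon\in(0,1/4]$ such that
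$$(1+\epsilon)\sup_{\|y\|\ge\delta_1}|r(y)|+\epsilon<1.$$
Let $R'=R+2\sqrt d$ and $V_t(y)=U(t+y)-r(y)U(t)$. The field $V_t$ is independent of $U(t)$. Let $Y_t$ be the maximum of $|V_t|$, $\|\nabla V_t\|$ and $\|\nabla^2V_t\|$ over $\|y\|\le R'$. Call $t\in M_h$ a *peak* if it is a critical point of $U|_{M_h}$ and
$$u<|U(t)|<(1+\epsilon)u,\qquad Y_t<\epsilon u. \tag{6.17}$$

*Exceedances produce peaks.* The variable $Y_t$ is a supremum of centered Gaussian variables that are independent of $U(t)$ and have variances at most some $C_1$. So the supremum of $|U(t)|+\epsilon Y_t/C_1$ over a unit cube is the supremum of a Gaussian field with variance at most $1+\epsilon^2/C_1$. If $|U(t)|>u$ and $Y_t\ge\epsilon u$, this field exceeds $(1+\epsilon^2/C_1)u$. By (A1), that has probability at most $e^{-u^2/2-u^2/C}$ for each cube. The same bound holds for the event that $|U|$ reaches $(1+\epsilon)u$. Now sum over the cubes and consider the maximizer of $|U|$ on $M_h$. Up to probability $\varepsilon_n$, we have $\sup_{M_h}|U|>u$ if and only if there is a peak.

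*Peaks are more than $R'$ apart.* Let $t$ be a peak, say with $U(t)>0$. The choice of $\epsilon$ gives $|U(t')|<u$ for $\delta_1\le\|t'-t\|\le R'$. Within distance $\delta_1$ of $t$ we have $\nabla^2U\preceq-(u/4)\mathrm{Id}$ and $\|\nabla U\|\le Cu$. For such $t'$,
$$\langle\nabla U(t')-\nabla U(t),t'-t\rangle\le-\tfrac u4\|t'-t\|^2 .$$
If $t'$ is also a critical point on $M_h$, both gradients are normal. By (6.16), the left side is then at least $-Chu\|t'-t\|^2$. Hence $t'=t$.

*Poisson approximation.* Let $I_Q$ indicate that the half-open unit cube $Q$ contains a peak. Then $\sum I_Q$ is the number of peaks, and the indicators have a bounded range of dependence. Let $\varpi=\mathbb P(\sup_Q|U|>u)\le e^{-u^2/2+Cu}$. For distinct cubes within distance $R$, we have $I_QI_{Q'}=0$. For cubes further apart, independence of the fields on them gives $\mathbb EI_QI_{Q'}\le\varpi^2$. Thus (A3) applies with $b_1+b_2\le Ch^{1-d}\varpi^2\le\varepsilon_n$.

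*The expected number of peaks.* Apply (A4) in local charts to the gradient of $U|_{M_h}$. The indicator of the open condition (6.17) is an increasing limit of continuous weights. We obtain
$$\mathbb E\sum I_Q=(2\pi)^{-(d-1)/2}\int_{M_h}\mathbb E\big[\,|\det\mathcal H_t|\,\mathbf 1_{(6.17)}\ \big|\ \nabla_TU(t)=0\big]\,d\mathscr V_{d-1}(t).$$
Here $\nabla_T$ is the tangential gradient and $\mathcal H_t$ is the Hessian on $M_h$.

Let $\Xi$ be the restriction of $\nabla^2V_t(0)$ to the tangent space. Then
$$\mathcal H_t=-U(t)\,\mathrm{Id}+\Xi+O(h\|\nabla U(t)\|).$$
On (6.17), with $U(t)>0$, this gives $|\det\mathcal H_t|=(1+O(h))\det(U(t)\mathrm{Id}-\Xi)$.

The conditioning does not change the laws of $U(t)$ and $\Xi$, since both are independent of $\nabla U(t)$. Under it, $U(t)$ remains independent of $V_t$, and $Y_t$ remains sub-Gaussian. Dropping the two upper bounds in (6.17) therefore changes the expectation of the last determinant by $O(e^{-u^2/2-u^2/C})$. By (A4), $\mathbb E\det(w\,\mathrm{Id}-\Xi)=H_{d-1}(w)$, and
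$$\int_u^\infty H_{d-1}(w)\phi(w)\,dw=H_{d-2}(u)\phi(u).$$
Negative peaks contribute equally. Hence $\mathbb E\sum I_Q=\Lambda_*(u)(1+O(\varepsilon_n))$, and the lemma follows. ∎

**Proof of Theorem 3.1.** Integration in tubular coordinates around $M_h$ gives $2\Lambda_f(\mathcal M,u)=\Lambda_*(u)(1+O(h))$. By regularity, every point of $\mathcal M_{2\sigma\sqrt\ell}$ is within $C\sigma\sqrt\ell$ of $\mathcal M$. Since $a<1/(d+2)$, this distance is at most $\varepsilon_n\rho$. So (6.8) yields
$$\Lambda^\bullet_{f,t}(u)=\Lambda_*(u)(1+O(\varepsilon_n))+O(1/n),\qquad t\in\{0,2\eta\}.$$
By (6.11), with probability $1-\varepsilon_n$, the threshold $\hat u^\bullet$ is within $\varepsilon_n$ of the solution $u\ge u_*$ of $\Lambda_*(u)=\lambda_\alpha$. Lemma 6.4 now gives the result for $\mathcal M$.

Suppose that (6.2) and (6.3) hold. The value of $Z^{bc}$ at a point of $\mathcal M_{2\sigma\sqrt\ell}$ then differs by at most $\varepsilon_n$ from its value at the nearest point of $\mathcal M$. On this event,
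$$E^{\mathcal M}(u-\varepsilon_n)\subset E^{\mathcal L}(u)\subset E^{\mathcal M}(u),$$
which gives the result for $\mathcal L$. ∎

**Proof of Theorem 3.2.** With probability $1-o(1/\ell)$ we have $|b(\hat{\mathscr V})-b(\mathscr V)|\le C\ell^{-5/2}$. A shift of this size changes $\Lambda_*$ by a factor $1+O(\ell^{-2})$. By Lemma 6.4 and monotonicity, the coverage is $\exp\{-\Lambda_*(b(\mathscr V))\}+o(1/\ell)$. It remains to insert (6.10) and $2A_h^2=4(d-1)\log(1/h)$. ∎

## 7. Appendix

The following published results are used in Section 6.

**(A1) Borell–TIS inequality** (Adler and Taylor, 2007, Theorem 2.1.1). Let $\zeta$ be a separable centered Gaussian field with bounded paths and variances at most $v^2$. Then $m=\mathbb E\sup\zeta$ is finite, and $\mathbb P(\sup\zeta>m+x)\le e^{-x^2/(2v^2)}$ for $x>0$.

**(A2) Gaussian approximation** (a special case of Chernozhukov et al., 2017, Proposition 2.1). Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors in $\mathbb R^m$, $m\ge3$. Suppose that their coordinates have variances in $[1/2,2]$ and are bounded by $B\ge1$. Then the probabilities of any rectangle under $n^{-1/2}\sum\zeta_i$ and under the centered Gaussian law with the same covariance differ by at most $C\{B^2\log^7(mn)/n\}^{1/6}$.

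**(A3) Poisson approximation** (Arratia et al., 1989, Theorem 1). Let $(I_i)$ be a finite family of indicators with $\lambda=\sum\mathbb EI_i>0$. Suppose that each index $i$ has a set of neighbors $\mathcal N_i\ni i$ such that $I_i$ is independent of $(I_j)_{j\notin\mathcal N_i}$. Put
$$b_1=\sum_i\sum_{j\in\mathcal N_i}\mathbb EI_i\,\mathbb EI_j,\qquad b_2=\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb EI_iI_j.$$
Then $|\mathbb P(\sum I_i=0)-e^{-\lambda}|\le\min(1,1/\lambda)(b_1+b_2)$.

**(A4) Kac–Rice formula** (Azaïs and Wschebor, 2009, Theorem 6.4 and Proposition 6.5). Let $F$ be an $\mathbb R^m$-valued Gaussian field with $C^2$ paths on an open subset of $\mathbb R^m$, and let each $F(t)$ have a non-degenerate density $p_t$. Let $\zeta_t$ be random functions, jointly Gaussian with $F$ and jointly continuous in $t$ and their argument. For a bounded continuous weight $g$ and a compact set $A$,
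$$\mathbb E\sum_{t\in A:F(t)=0}g(t,\zeta_t)=\int_A\mathbb E\big[|\det F'(t)|\,g(t,\zeta_t)\mid F(t)=0\big]\,p_t(0)\,dt .$$
Moreover, if $U$ is a centered stationary Gaussian $C^2$ field on $\mathbb R^m$ with unit variance and $\mathrm{Cov}(\nabla U)=\mathrm{Id}$, then $\mathbb E[\det(-\nabla^2U(0))\mid U(0)=w]=H_m(w)$ (Adler and Taylor, 2007, Sections 11.6–11.7).

**(A5) Subanalytic sets** (Bierstone and Milman, 1988; van den Dries and Miller, 1996). Bounded subanalytic sets are definable in an o-minimal structure. In particular, bounded sets and functions obtained from them by Boolean operations, projections and extrema are subanalytic. We use the following facts.

1. A bounded subanalytic subset of $\mathbb R$ is a finite union of points and intervals. The members of a bounded subanalytic family have a uniformly bounded number of connected components.
2. A positive bounded subanalytic function on $(0,t_0)$ is asymptotic to $Ct^\gamma$ as $t\to0$, for some $\gamma\ge0$.
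3. A continuous subanalytic function $g$ on a compact set, with non-empty zero set, satisfies the Łojasiewicz inequality $\mathrm{dist}(y,g^{-1}(0))^\kappa\le C|g(y)|$ for some $\kappa>0$.
4. The volume of the members of a bounded subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte et al., 2000). If there is one parameter $t$ and the volumes are positive, they are therefore asymptotic to $Ct^\gamma|\log t|^j$ as $t\to0$, with an integer $j\ge0$.
5. A compact subanalytic set $A$ of dimension $d-1$ is an analytic image of a compact manifold of that dimension. Hence $\mathrm{vol}(A\oplus t)/(2t)\to\mathscr V_{d-1}(A)<\infty$ (Federer, 1969, Theorem 3.2.39).

## Acknowledgement

The use of a tolerance in Section 2.2 builds on earlier ideas. Calibration on an enlarged estimate of the relevant index set appears in Mammen and Polonik (2013) and Chernozhukov et al. (2013). Bounding the slack of each inequality by a preliminary confidence statement is the two-step method of Romano et al. (2014).
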